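# Pivotal and Efficient Structural Break Tests in Quantile Predictive Regression Models with Covariates of Unknown Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sup IVX-Wald statistic for a break in a quantile predictive regression has a nonpivotal limit under local unit roots. We construct break tests whose asymptotic null rejection probability equals the nominal level, uniformly over all autoregressive matrices with spectral radius at most $1+\bar c/n$. Intercept and slopes are unknown, and several quantiles can be tested jointly. One statistic has the classical Brownian bridge limit throughout this class. We also determine the best attainable local power, including its constant. At a least favourable error law, every test is asymptotically matched or outperformed by one based on our score process. A feasible exponential Wald test attains the envelope of weighted average power among conditionally valid tests.

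### Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| LUR, MI | local unit root, mildly integrated |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_k$ | Euclidean (Frobenius) norm, $L^k$ norm |
| $\Rightarrow$ | weak convergence; all limit processes are continuous |
| $C$, $c_0$ | positive constants that do not depend on $n$ |
| $\Lambda$ | $[\iota,1-\iota]$, with $0<\iota<1/2$ |
| $\rho_\tau(u)$, $\psi_\tau(u)$ | $u\psi_\tau(u)$ and $\tau-1\{u\le0\}$ |

- **Summary:** We correct the quantile score for the predictor innovations and test the corrected score for a break.
- **Related Literature:** The closest papers are Katsouris (2023), Hoga (2026) and Georgiev et al. (2018).
- **Research Objective:** We seek exact asymptotic size and optimal power without classifying the predictors by persistence.
- **Research Contributions and Findings:** Theorem 1 is a conditional invariance principle, Theorem 2 gives pivotal tests, and Theorem 3 gives the power envelope.

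## 1 Introduction

A break test for a predictive regression has to be calibrated without knowing how persistent the predictors are. For conditional quantiles, Katsouris (2023, Theorem 1) gives the null limit of a sup-Wald statistic built on the IVX instruments of Phillips and Magdalinos (2009). With MI predictors the limit is the law of Andrews (1993),
$$\mathcal A_k=\sup_{\lambda\in\Lambda}\frac{|\mathcal{BB}_k(\lambda)|^2}{\lambda(1-\lambda)},$$
where $\mathcal{BB}_k$ is a standard $k$-dimensional Brownian bridge. With LUR predictors the limit involves an Ornstein–Uhlenbeck process whose parameters cannot be estimated consistently. Moreover, the underlying estimators then converge at rate $n^{(1+\gamma_z)/2}$, with $\gamma_z<1$, rather than $n$.

We use no instruments. Instead we subtract from the quantile score its projection on the estimated predictor innovations. In a predictability test this correction fails, because the error in the estimated root contributes a multiple of the lagged predictor. In a break test that multiple is constant over time, so the unknown null slope absorbs it.

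This leads to three results. Firstly, the corrected score process is asymptotically Gaussian given the limiting design (Theorem 1). Stationary, MI, LUR, unit and seasonal roots can be mixed, and cointegration and Jordan blocks are allowed. Secondly, the resulting tests are pivotal over this whole class, and one of the statistics converges to Andrews' law (Theorem 2). Thirdly, the process loses no local power, and a test based on it attains the power envelope for an unknown break date (Theorem 3). Under endogeneity this is a strict gain even for MI predictors.

Section 2 gives the model, Section 3 the tests and theorems, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Literature Review

Qu (2008) and Su and Xiao (2008) test for quantile breaks with stationary covariates. Hoga (2026) obtains a pivotal self-normalized test for stationary and near-stationary predictors, and explicitly leaves the LUR case open. Katsouris (2023, Corollary 5) states a pivotal limit for a variant in which the instrument replaces the regressor. That derivation writes the response as linear in the instrument, which under LUR follows from the model only when the slopes are zero.

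For conditional means with LUR predictors, Georgiev et al. (2018) add the differenced predictor to the regression and apply the fixed regressor bootstrap of Hansen (2000); see also Cavaliere and Georgiev (2020). Our correction and conditional calibration follow that idea. What is new here is the quantile theory, the uniformity over all roots, the unconditional Brownian bridge limit and the efficiency theorem.

Innovation corrections go back to Phillips and Hansen (1990) and Campbell and Yogo (2006). Quantile versions are due to Xiao (2009) and Maynard et al. (2024). Holberg and Ditlevsen (2023) give uniform limit theory for autoregressions without seasonal roots or Jordan blocks near the unit circle. Rotating residuals to obtain a distribution-free process is an idea of Khmaladze (2020). Our optimality criterion combines those of Andrews and Ploberger (1994) and Jansson and Moreira (2006).

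## 2 Econometric Environment and Testing Problem

### 2.1 Econometric Model and Assumptions

We observe $x_0,\dots,x_n\in\mathbb R^p$ and $y_1,\dots,y_n$, adapted to a filtration $(\mathcal F_t)$. Put $X_{t-1}=(1,x_{t-1}')'$ and $d=p+1$. For fixed levels $0<\tau_1<\dots<\tau_m<1$,
$$y_t=X_{t-1}'\theta_t(\tau_j)+u_{tj},\qquad \mathbb P(u_{tj}\le0\mid\mathcal F_{t-1})=\tau_j,$$
$$x_t=\mu_n+\xi_t,\qquad \xi_t=\Phi_n\xi_{t-1}+v_t,\qquad v_t=\sum_{j\ge0}\varphi_j\varepsilon_{t-j}.$$
All objects may depend on $n$, except $p$, the $\tau_j$, the $\varphi_j$ and the constants in the assumptions.

**Assumption 1.**

(i) The spectral radius of $\Phi_n$ is at most $1+\bar c/n$, for some $\bar c\ge0$.

(ii) $\sum_j j|\varphi_j|<\infty$, and $\varphi(z)=\sum_j\varphi_jz^j$ is nonsingular for $|z|\le1$.

(iii) $\varepsilon_t$ is adapted, with $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0$, $\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})=I_p$ and $\|\varepsilon_t\|_4\le C$. Also $\|\xi_0\|_4\le C$.

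Let $\psi_t=(\psi_{\tau_j}(u_{tj}))_{j\le m}$. Its conditional covariance matrix is $\Sigma_\psi=(\tau_i\wedge\tau_j-\tau_i\tau_j)$. Let $\delta_t=\mathbb E(\varepsilon_t\psi_t'\mid\mathcal F_{t-1})$.

**Assumption 2.** Given $\mathcal F_{t-1}$, $u_{tj}$ has a density $f_{tj}\le C$. It satisfies $|f_{tj}(u)-f_{tj}(0)|\le\omega(|u|)$ for a fixed increasing function with $\omega(0+)=0$. There are constants $f_j>0$ and a constant matrix $\delta$, with $\Omega=\Sigma_\psi-\delta'\delta$ positive definite, such that one of the following holds.

(a) $f_{tj}(0)=f_j$ and $\delta_t=\delta$.

(b) All eigenvalues of $\Phi_n$ tend to one, and each of $a_t=f_{tj}(0)-f_j$ and $a_t=\delta_t-\delta$ satisfies
$$\lim_{l\to\infty}\ \sup_{n,s}\ \mathbb E\Big|\frac1l\sum_{t=s+1}^{s+l}a_t\Big|=0.\tag{2.1}$$

Case (a) covers i.i.d. innovation vectors with endogeneity, for every admissible $\Phi_n$. Case (b) covers the LUR and MI classes of Katsouris (2023) with conditionally heterogeneous errors. Stationarity and ergodicity imply (2.1).

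**Remark 1.** Compared with that paper, we add invertibility of $\varphi$, the condition on $\delta_t$, and explicit moment and density bounds. As there, the predictor equation is assumed stable. For stationary predictors, Hoga (2026) allows conditional heteroskedasticity that (a) excludes.

### 2.2 Estimation Methodology

Choose $q=q_n$ with $q/\log^2n\to\infty$ and $q\log n/\sqrt n\to0$. Unless stated otherwise, regressions and sums use $t=q+1,\dots,n$.

1. Let $\hat\theta_j$ minimize $\sum_t\rho_{\tau_j}(y_t-X_{t-1}'\theta)$, and put $\hat\psi_t=(\psi_{\tau_j}(y_t-X_{t-1}'\hat\theta_j))_{j\le m}$.
2. Regress $x_t$ on $(1,x_{t-1},\dots,x_{t-q-1})$ by least squares, with residuals $\hat v_t$.
3. Regress $\hat\psi_t$ on $(X_{t-1},\hat v_t)$ by least squares, with residuals $\hat\eta_t$.
4. Put $\hat\Omega=n^{-1}\sum_t\hat\eta_t\hat\eta_t'$ and $e_t=\hat\Omega^{-1/2}\hat\eta_t$.

No density is estimated. All inverses below exist with probability tending to one. On the remaining event the quantities may be defined arbitrarily.

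### 2.3 Testing Hypotheses

The null hypothesis is
$$\mathcal H_0:\ \theta_t(\tau_j)=\theta(\tau_j)\quad\text{for all }t\text{ and }j,$$
with $\theta(\tau_j)$ unknown and unrestricted. To define local alternatives for every $\Phi_n$, put
$$r=1+\frac{\bar c+1}{n},\qquad B=\Big(\sum_{i\ge0}r^{-2i}\Phi_n^i\Phi_n'^{\,i}\Big)^{-1/2},\qquad z_t=B\xi_t,\qquad W_t=(1,z_{t-1}')'.$$
Thus $W_t$ is an invertible linear function of $X_{t-1}$. For fixed step functions $g_j:[0,1]\to\mathbb R^d$, the local alternative is
$$X_{t-1}'\theta_t(\tau_j)=X_{t-1}'\theta(\tau_j)+n^{-1/2}W_t'g_j(t/n).\tag{2.2}$$
If $\Phi_n=I+C_p/n^{\gamma_x}$ with $C_p$ negative diagonal and $0<\gamma_x\le1$, the slope changes in (2.2) have order $n^{-(1+\gamma_x)/2}$. Under LUR this is $1/n$. The standardized alternative is the $d\times m$ function
$$\gamma=[f_1g_1,\dots,f_mg_m]\,\Omega^{-1/2}.$$

## 3 Testing for structural break at fixed quantile levels

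### 3.1 Preliminary Setting

Let $\eta_t=\psi_t-\delta'\varepsilon_t$, and define
$$G_n(\lambda)=\frac1n\sum_{t\le\lambda n}W_tW_t',\qquad S_n(\lambda)=\frac1{\sqrt n}\sum_{t\le\lambda n}W_t\eta_t'\Omega^{-1/2},\qquad \hat S_n(\lambda)=\frac1{\sqrt n}\sum_{t\le\lambda n}W_te_t'.$$

**Definition 1.** Let $G$ be a continuous random $d\times d$ matrix function with $G(0)=0$ and positive semidefinite increments. It is *nondegenerate* if, almost surely, $\int_a^bh'\,dG\,h>0$ for all $a<b$ and all nonzero cosine polynomials $h(s)=\sum_{k=0}^Kh_k\cos(\pi ks)$, $h_k\in\mathbb R^d$.

Given $G$, let $\mathbb M$ be a $d\times m$ process with independent columns. Each column is centred Gaussian, with independent increments and variance $G(\lambda)$. For any process $F$ write
$$F^\circ(\lambda)=F(\lambda)-G(\lambda)G(1)^{-1}F(1),\qquad V(\lambda)=G(\lambda)-G(\lambda)G(1)^{-1}G(\lambda).$$
If $G$ is nondegenerate, then $V(\lambda)=[G(\lambda)^{-1}+\{G(1)-G(\lambda)\}^{-1}]^{-1}$ is positive definite on $\Lambda$.

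Define $V_n$ from $G_n$ in the same way. For a sequence $b_t$, let $\mathcal Bb$ be the $\circ$-transform, formed with $G_n$, of $n^{-1/2}\sum_{t\le\lambda n}W_tb_t'$. The operator $\mathcal B$ annihilates every linear function of $W_t$ with time-invariant, possibly random, coefficients.

### 3.2 Invariance principles for partial sum processes

Assumptions 1 and 2 are in force from now on.

**Proposition 1.** Every subsequence has a further subsequence along which $(G_n,S_n)\Rightarrow(G,\mathbb M)$, with $G$ nondegenerate. The law of $G$ is determined by $\varphi$ and the matrices $\Phi_n$ along that subsequence.

**Proposition 2.** Fix $j$ and drop it from the notation. Let $a_t(h)=n^{-1/2}W_t'h(t/n)$. Uniformly in $\lambda$, and in $h$ over bounded subsets of a finite-dimensional space of step functions,
$$n^{-1/2}\sum_{t\le\lambda n}W_t\big[\psi_\tau(u_t-a_t(h))-\psi_\tau(u_t)+fa_t(h)\big]=o_{\mathbb P}(1),\tag{3.1}$$
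$$\sum_{t\le\lambda n}\Big[\rho_\tau(u_t-a_t(h))-\rho_\tau(u_t)+a_t(h)\psi_\tau(u_t)-\tfrac f2a_t(h)^2\Big]=o_{\mathbb P}(1).\tag{3.2}$$

**Proposition 3.** Let $\hat\varepsilon_t=\varphi_0^{-1}\hat v_t$. Then $n^{-1}\sum_t|\hat\varepsilon_t-\varepsilon_t|^2=o_{\mathbb P}(1)$ and $\sup_\lambda|\mathcal B(\hat\varepsilon-\varepsilon)(\lambda)|=o_{\mathbb P}(1)$.

**Theorem 1.** Under (2.2), along any subsequence as in Proposition 1,
$$(G_n,\hat S_n)\Rightarrow(G,S^\circ),\qquad S(\lambda)=\mathbb M(\lambda)+\int_0^\lambda dG\,\gamma .$$

Persistence enters this limit only through $G$, whose sample version is observed up to a change of coordinates.

### 3.3 Test Statistics

#### 3.3.1 Wald type tests

Let $\mathcal W_n(\lambda)=\operatorname{tr}\{\hat S_n(\lambda)'V_n(\lambda)^{-1}\hat S_n(\lambda)\}$. For a fixed $\kappa>0$, define
$$\mathcal{SW}_n=\sup_{\lambda\in\Lambda}\mathcal W_n(\lambda),\qquad \mathcal{EW}_n=\int_\Lambda\exp\Big\{\frac{\kappa\,\mathcal W_n(\lambda)}{2(1+\kappa)}\Big\}d\lambda .$$
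Let $e_t^*$ be i.i.d. $N(0,I_m)$, independent of the data. For either statistic, let $\hat p_n$ be the probability, given the data, that its value with $\mathcal Be^*$ in place of $\hat S_n$ exceeds the observed value.

#### 3.3.2 A rotated statistic

Let $Z_0$ be the matrix with rows $n^{-1/2}W_t'G_n(1)^{-1/2}$. Obtain $Z_k$ by multiplying row $t$ by $\sqrt2\cos(\pi kt/n)$. Let $Z_k^\perp$ be the residual of $Z_k$ on $Z_0,\dots,Z_{k-1}$, and let $e$ have rows $e_t'$. Define
$$\zeta_k=(Z_k^{\perp\prime}Z_k^\perp)^{-1/2}Z_k^{\perp\prime}e,\qquad \mathcal{RW}_{n,K}=\sup_{\lambda\in\Lambda}\frac1{\lambda(1-\lambda)}\Big|\sum_{k=1}^K\frac{\sqrt2\sin(\pi k\lambda)}{\pi k}\,\zeta_k\Big|^2.$$

An invertible linear change of $W_t$ leaves $\mathcal W_n$ unchanged and multiplies all $\zeta_k$ by one orthogonal matrix. All three statistics can therefore be computed with $X_{t-1}$ in place of $W_t$, without knowing $\Phi_n$, $\mu_n$ or $\bar c$.

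### 3.4 Asymptotic Theory

#### 3.4.1 Pivotal limits

Let $\mathcal P_n$ be a family of null models such that every sequence drawn from $(\mathcal P_n)$ satisfies the assumptions. For example, fix $\varphi$ and an i.i.d. innovation law, and take all $\mu_n$, all regression coefficients and all $\Phi_n$ allowed by Assumption 1(i).

**Theorem 2.**

(i) For both Wald type tests and every $\alpha\in(0,1)$,
$$\sup_{\mathcal P_n}|\mathbb P(\hat p_n\le\alpha)-\alpha|\to0.$$
Under $\mathcal H_0$, $\hat p_n$ is asymptotically independent of $G_n$.

(ii) Let $\gamma=s\,h\,1\{\cdot>\lambda_0\}$, with $h\ne0$ and $\lambda_0\in\Lambda$. Along any subsequence as in Proposition 1, the limiting power of both tests increases strictly from $\alpha$ to $1$ as $s$ runs from $0$ to $\infty$.

(iii) Along such a subsequence, the $\zeta_k$ converge jointly to $\mu_k+N_k$. The matrices $N_k$ have i.i.d. standard normal entries and are independent of $G$. The $\mu_k$ are functions of $G$ and $\gamma$, with
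$$\sum_{k\ge1}|\mu_k|^2=\Delta^2:=\min_{b\in\mathbb R^{d\times m}}\operatorname{tr}\int_0^1(\gamma-b)'\,dG\,(\gamma-b).$$
In particular, for every fixed $K$, $\mathcal{RW}_{n,K}$ has a nuisance-free null limit, uniformly over $\mathcal P_n$.

(iv) There is a sequence $\bar K_n\to\infty$, depending only on $(\mathcal P_n)$ and $(q_n)$, such that whenever $K_n\to\infty$ and $K_n\le\bar K_n$,
$$\mathcal{RW}_{n,K_n}\Rightarrow\mathcal A_{m(p+1)}\quad\text{uniformly over }\mathcal P_n .$$

**Remark 2.** We give no explicit rate for $\bar K_n$. None is needed to apply (i) or (iii).

#### 3.4.2 Power envelope

Let $m=1$ and write $\sigma^2=\Omega=\tau(1-\tau)-|\delta|^2$. The limit in Theorem 1 depends on the innovation law only through $f/\sigma$. For each admissible pair $(f,\delta)$ we now give a law at which this limit cannot be improved.

Take a bounded $\varepsilon$ with mean zero and identity covariance, such that $\tau_\varepsilon=\tau-\delta'\varepsilon$ stays in a compact subset of $(0,1)$. For example, let its coordinate along $\delta$ be $\{\tau-\mathrm{Bernoulli}(\tau)\}/\sqrt{\tau(1-\tau)}$, and let the other coordinates be independent signs. Given $\varepsilon$, let $u$ have density
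$$\frac f{\sigma^2}\,\tau_\varepsilon(1-\tau_\varepsilon)\exp\Big\{-\frac f{\sigma^2}\rho_{\tau_\varepsilon}(u)\Big\}.\tag{3.3}$$
Let $(u_t,\varepsilon_t)$ be i.i.d. with this law, and let $\xi_0=0$. Write $\mathbb E_{\theta,\gamma}$ for expectation under (2.2), and $\mathbb E_\gamma$ for expectation in the limit.

A sequence of tests $\chi_n\in[0,1]$ is *conditionally valid* if
$$\limsup_n\mathbb E_{\theta_n,0}[(\chi_n-\alpha)w(G_n)]\le0$$
for every sequence $\theta_n$ and every bounded continuous $w\ge0$. When $G$ is nonrandom, as for stationary or MI predictors, this only requires asymptotic level $\alpha$ uniformly in $\theta$.

Let $\nu_n$ be the law of $\gamma=h\,1\{\cdot>\lambda\}$ when $\lambda$ is uniform on $\Lambda$ and $h\mid\lambda\sim N(0,\kappa V_n(\lambda)^{-1})$. These are the Andrews–Ploberger weights for the observed design. The weighted average power is
$$\mathrm{WAP}_n(\chi_n,\theta)=\mathbb E\int\mathbb E_{\theta,\gamma}\big(\chi_n\mid(\varepsilon_t)_{t\in\mathbb Z}\big)\,\nu_n(d\gamma).$$

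**Theorem 3.** The law (3.3) satisfies Assumption 2(a) with the given $f$ and $\delta$. Under this law, suppose that $G_n\Rightarrow G$. Let $\chi_n$ be any tests, which may use knowledge of $\Phi_n$, $\mu_n$, $\varphi$ and the innovation law.

(i) There is a test $\bar\chi(G,S^\circ)$ such that, for every step function $\gamma$,
$$\mathbb E_0\bar\chi\le\limsup_n\sup_\theta\mathbb E_{\theta,0}\chi_n,\qquad \mathbb E_\gamma\bar\chi\ge\liminf_n\inf_\theta\mathbb E_{\theta,\gamma}\chi_n .$$

(ii) The test $\chi_n^{\mathcal{EW}}=1\{\hat p_n\le\alpha\}$ based on $\mathcal{EW}_n$ is conditionally valid. If $\chi_n$ is conditionally valid, then
$$\limsup_n\inf_\theta\mathrm{WAP}_n(\chi_n,\theta)\le\lim_n\inf_\theta\mathrm{WAP}_n(\chi_n^{\mathcal{EW}},\theta).$$

**Remark 3.** Part (i) shows that the scale in (2.2) and the constant $f/\sigma$ are both sharp. With MI predictors, the uncorrected quantile score gives the smaller constant $f/\sqrt{\tau(1-\tau)}$. For one predictor and Gaussian innovations with correlation $\varrho$, the correction multiplies the noncentrality at the median by $1/(1-2\varrho^2/\pi)$. This factor is about $2.35$ when $|\varrho|=0.95$.

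## 4 Conclusion

Correcting the quantile score for the predictor innovations gives break tests that are pivotal over all roots up to $1+\bar c/n$. The same correction attains the power envelope at a least favourable law. Mildly explosive roots, a continuum of quantile levels and an explicit growth rate for $K_n$ are not covered. Our results are asymptotic, and we have not studied finite-sample performance.

## 5 APPENDIX

A *filter* is a deterministic sequence $c=(c_0,\dots,c_n)$ of matrices with $p$ columns. Put $|c|_1=\sum_i|c_i|$ and $|c|_2^2=\sum_i|c_i|^2$. Let $v_s^+=v_s$ for $s\ge1$, $v_0^+=\xi_0$, and $v_s^+=0$ for $s<0$. Define
$$c(v)_t=\sum_ic_iv^+_{t-1-i}.$$
The inequalities of Burkholder and Young give $\|c(v)_t\|_4\le C|c|_2$.

Put $L=r^{-1}B\Phi_nB^{-1}$ and $A_i=(rL)^iB$. The definition of $B$ gives
$$LL'+B^2=I,\qquad z_{t-1}=A(v)_t .$$
A sequence of $p\times p$ filters is *regular* if $|c|_2\le C$ and $\liminf_n\lambda_{\min}(\sum_{i<an}c_ic_i')>0$ for each $a\in(0,1)$. By Lemma 1 in Section 5.2, $A$ is regular. Hence $\|W_t\|_4\le C$ and $\max_t|W_t|=O_{\mathbb P}(n^{1/4})$.

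By Wiener's lemma, $\varphi(z)^{-1}=\sum_j\Pi_jz^j$ has summable coefficients. Differentiating shows that $\sum_jj|\Pi_j|<\infty$.

### 5.1 Proofs of asymptotic theory results

#### 5.1.1 Proof of Proposition 1

We prove the claims about $G_n$ for $W_t=(1,c(v)_t')'$ with any regular $c$, since this is needed later. The claims about $S_n$ concern $c=A$.

*Step 1: tightness.* On the grid $\{t/n\}$ we have $\|G_n(\lambda)-G_n(\lambda')\|_2\le C|\lambda-\lambda'|$. By Kolmogorov's criterion, $G_n$ is tight with continuous limits.

The increments of the predictable variation of the martingale $S_n$ are dominated by those of $C\operatorname{tr}G_n$. Square-integrable martingales starting at zero are tight when their predictable variations are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). The jumps of $S_n$ vanish, because splitting at $|W_t|=M$ gives
$$\sum_t\mathbb P(|W_t||\eta_t|>\epsilon\sqrt n)\le C\epsilon^{-2}M^{-2}+CM^4\epsilon^{-4}n^{-1}.$$

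*Step 2: the presample.* Let $\Theta_i=\sum_{j\le i}c_j\varphi_{i-j}$ for $0\le i\le n$, and $\Theta_i=0$ for $i<0$. Then
$$c(v)_t=\sum_{s=1}^{t-1}\Theta_{t-1-s}\varepsilon_s+\sum_{s=0}^{t-1}c_{t-1-s}v_s^0,$$
where $v_0^0=\xi_0$ and $v_s^0=\sum_{j\ge s}\varphi_j\varepsilon_{s-j}$. We have $\sum_s\|v_s^0\|_2\le C$. So the second term is $\mathcal F_0$-measurable, and its expected sum of squares over $t$ is bounded. Dropping it changes $(G_n,S_n)$ uniformly by $O_{\mathbb P}(n^{-1/2})$, by the Cauchy–Schwarz and Doob inequalities.

The filter $\Theta$ is regular. Indeed, $c$ is the convolution of $\Theta$ and $\Pi$, so $\sum_{i<k}|b'c_i|^2\le C\sum_{i<k}|b'\Theta_i|^2$ for every vector $b$ and every $k$.

*Step 3: Gaussian replacement.* We use Lindeberg's method for multilinear forms, as in Rotar' (1979) and Mossel et al. (2010). In this step $s$ and $t$ run over $1,\dots,n$.

Let $w_t=(\varepsilon_t',\eta_t')'$ and $\Sigma_w=\operatorname{diag}(I_p,\Omega)$. The difference $\mathbb E(w_tw_t'\mid\mathcal F_{t-1})-\Sigma_w$ is a linear function of $\delta_t-\delta$. Let $w_t^*$ be i.i.d. $N(0,\Sigma_w)$, independent of everything else.

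For fixed $\lambda$, each entry of $G_n(\lambda)$ and $S_n(\lambda)$ equals, up to $O_{\mathbb P}(n^{-1/2})$, a polynomial
$$\text{const}+n^{-1/2}\Big(\sum_t\alpha_t'w_t+\sum_{s<t}w_t'\beta_{ts}w_s\Big).$$
Put $\beta_{st}=\beta_{ts}'$ and $\beta_{tt}=0$. We claim that
$$|\alpha_t|^2+\sum_s|\beta_{ts}|^2\le C.\tag{5.1}$$

For $S_n$, the coefficients are fixed linear functions of $1\{q<t\le\lambda n\}$ and $1\{q<t\le\lambda n\}\Theta_{t-1-s}$. For $G_n$, they are fixed linear functions of
$$n^{-1/2}\sum_{q<k\le\lambda n}\Theta_{k-1-t}\quad\text{and}\quad n^{-1/2}\sum_{q<k\le\lambda n}\Theta_{k-1-t}\otimes\Theta_{k-1-s}.$$
So (5.1) follows from Young's inequality and $|\Theta|_1\le C\sqrt n$. The terms of $G_n$ with $s=t$ have coefficients $O(1/n)$. Their sum differs from its mean by a martingale of order $n^{-1/2}$.

Under Assumption 2(b), with $c=A$, we also have
$$\frac1n\sum_t\Big(|\alpha_{t+1}-\alpha_t|^2+\sum_s|\beta_{t+1,s}-\beta_{ts}|^2\Big)\to0.\tag{5.2}$$
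To see this, note that differencing in $t$ replaces one factor $\Theta$ by its first difference. The $\ell^2$ norm of that difference tends to zero by Lemma 1(iv). The two jumps of the indicator and the omitted diagonal contribute $O(1/n)$.

Let $Q$ be a finite vector of these polynomials. Let $F$ be bounded, with three bounded derivatives. Write
$$Q(w_1,\dots,w_{t-1},w,w^*_{t+1},\dots,w_n^*)=Q_t+n^{-1/2}D_tw,\qquad H_t=D_t'\nabla^2F(Q_t)D_t .$$
Burkholder's inequality and (5.1) give $\|D_t\|_4\le C$. Expand at $w=0$, and condition on $\mathcal F_{t-1}$ and $(w_s^*)_{s>t}$. The linear terms vanish, and summing over $t$ gives
$$\mathbb EF(Q(w))-\mathbb EF(Q(w^*))=\frac1{2n}\sum_t\mathbb E\operatorname{tr}\big[H_t\{\mathbb E(w_tw_t'\mid\mathcal F_{t-1})-\Sigma_w\}\big]+O(M^{-2}+M^3n^{-1/2}).$$
Here the remainder is bounded by second derivatives on $\{|D_t|>M\}$ and by third derivatives elsewhere.

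The sum is zero under (a). It is also zero when $Q$ involves $G_n$ alone. Under (b), use the identity $Q_{t+1}-Q_t=n^{-1/2}(D_tw_t-D_{t+1}w^*_{t+1})$ to obtain
$$\mathbb E|H_{t+1}-H_t|\le C\big(\|D_{t+1}-D_t\|_2+n^{-1/2}\big).$$
By (5.2) the average of the right side tends to zero, so Lemma 4 shows that the sum tends to zero. Let $n\to\infty$ and then $M\to\infty$. It follows that $(G_n,S_n)$ has the same subsequential limits under $w$ as under $w^*$.

Under $w^*$, given $(\varepsilon_t^*)$, the columns of $S_n$ are independent centred Gaussian processes with independent increments and variance $G_n$. Their conditional characteristic functions are bounded continuous functions of $G_n$. This identifies the limit as $(G,\mathbb M)$.

*Step 4: nondegeneracy.* It suffices to fix rational $a<b$ and a degree $K$. Write $h=(h^{(0)},h^{(1)})$ for the intercept and slope parts. If $h^{(1)}=0$, the integral equals $\int_a^b(h^{(0)})^2>0$. Otherwise rescale $h$ so that the coefficients of $h^{(1)}$ have norm one. By a countable union, we may assume that those of $h^{(0)}$ are bounded. This gives a compact set $\mathcal K\subset\mathbb R^N$, with $N=d(K+1)$.

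Work under $w^*$ and split $(a,b]$ into $N+1$ equal intervals. Let $Y$ collect the values $n^{-1/2}h(t/n)'W_t$ over the second half of one interval. Given the innovations preceding that interval, $Y$ is Gaussian. For large $n$ the trace of its covariance matrix is at least $c_0$, uniformly on $\mathcal K$. This holds because $\Theta$ is regular and a nonzero cosine polynomial vanishes on no interval. Whatever the conditional mean,
$$\mathbb P(|Y|<\epsilon\mid\text{past})\le\mathbb E\big(\exp\{1-|Y|^2/\epsilon^2\}\mid\text{past}\big)\le C(1+2c_0/\epsilon^2)^{-1/2}\le C\epsilon .$$
Iterating over the intervals and passing to the limit gives
$$\mathbb P\Big(\int_a^bh'\,dG\,h<\epsilon^2\Big)\le C\epsilon^{N+1},\qquad h\in\mathcal K.$$

On $\{|G(1)|\le M\}$, the square root of the integral is Lipschitz in $h$. The set $\mathcal K$ has an $\epsilon$-net with $O(\epsilon^{-N})$ points. So the probability that $|G(1)|\le M$ and the integral vanishes somewhere on $\mathcal K$ is $O(\epsilon)$. Let $\epsilon\to0$ and then $M\to\infty$. ∎

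#### 5.1.2 Proof of Proposition 2

Fix $h$, and centre the summands of (3.1) at their conditional means. The resulting martingale has variance at most $Cn^{-1}\sum_t\mathbb E|W_t|^2|a_t(h)|=O(n^{-1/2})$. By Doob's inequality it is uniformly negligible.

The sum of the conditional means is
$$-n^{-1}\sum_{t\le\lambda n}\{f_t(0)-f\}W_tW_t'h(t/n),$$
up to an error bounded by $C\,\omega(\max_t|a_t(h)|)\operatorname{tr}G_n(1)=o_{\mathbb P}(1)$. The displayed sum is zero under (a). Under (b) it is uniformly $o_{\mathbb P}(1)$, by Lemmas 1(iv) and 4.

Now let $h$ range over a ball of sup-norm radius $\epsilon$ about $h_0$. The oscillation of (3.1) is at most
$$n^{-1/2}\sum_t|W_t|\,1\{|u_t-a_t(h_0)|\le\epsilon n^{-1/2}|W_t|\}+f\epsilon\operatorname{tr}G_n(1).$$
By the same centring, this is at most $C\epsilon\operatorname{tr}G_n(1)+o_{\mathbb P}(1)$. A finite cover proves (3.1).

Finally, (3.2) follows from (3.1) and the identity $\rho_\tau(u-a)-\rho_\tau(u)=-a\int_0^1\psi_\tau(u-sa)\,ds$, applied on each interval where $h$ is constant. ∎

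#### 5.1.3 Proof of Proposition 3

Let $\mathbf v_t=(v_{t-1}',\dots,v_{t-q}')'$. The regressors in step 2 of Section 2.2 are an invertible linear function of $R_t=(1,z_{t-1-q}',\mathbf v_t')'$. Put $b_t=\sum_{j>q}\Pi_jv_{t-j}$. Both $x_t-v_t$ and $\Pi_0v_t-(\varepsilon_t-b_t)$ are linear in $R_t$. Therefore
$$\hat\varepsilon_t-\varepsilon_t=-b_t-\hat\vartheta'R_t,\qquad\hat\vartheta=\Big(\sum_tR_tR_t'\Big)^{-1}\sum_tR_t(\varepsilon_t-b_t)'.\tag{5.3}$$

*The design is well conditioned.* The eigenvalues of $\Gamma_q=\operatorname{Var}(\mathbf v_t)$ lie in $[c_0,C]$. By Lemma 2,
$$n^{-1}\sum_t\mathbf v_t\mathbf v_t'=\Gamma_q+O_{\mathbb P}(q/\sqrt n),\qquad n^{-1}\sum_t\mathbf v_t=o_{\mathbb P}(1).$$
Let $\Psi=\{n^{-1}\sum_t\mathbb Ez_{t-1-q}\mathbf v_t'\}\Gamma_q^{-1}$, computed with $\xi_0=0$. Then $|\Psi|\le C$. Put $z_t^\flat=z_{t-1-q}-\Psi\mathbf v_t$. Lemma 2 gives $n^{-1}\sum_tz_t^\flat\mathbf v_t'=o_{\mathbb P}(1)$.

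The filter of $z^\flat_t$ consists of the $q$ blocks of $-\Psi$, followed by $A_0,A_1,\dots$, so it is regular. By the proof of Proposition 1, the sample second moment matrix of $(1,z_t^\flat)$ has an $O_{\mathbb P}(1)$ inverse. The map from $R_t$ to $(1,z_t^\flat,\mathbf v_t)$ and its inverse have bounded operator norms. Hence
$$\lambda_{\min}\Big(n^{-1}\sum_tR_tR_t'\Big)^{-1}=O_{\mathbb P}(1).$$

*The first claim.* We have $\mathbb E|\sum_tR_t\varepsilon_t'|^2\le Cnq$ and $\sum_t\mathbb E|b_t|^2\le Cn/q^2$. Least squares projection does not increase sums of squares, so
$$\sum_t|\hat\vartheta'R_t|^2=O_{\mathbb P}(q+n/q^2),\qquad|\hat\vartheta|=O_{\mathbb P}\big(\sqrt{q/n}+1/q\big).$$
With (5.3), this proves the first claim.

*The second claim.* Iterating the autoregression gives
$$z_{t-1-q}-r^{-q}L'^{\,q}z_{t-1}=(I-L'^{\,q}L^q)z_{t-1-q}-r^{-q}L'^{\,q}\sum_{i<q}A_iv_{t-1-i}.$$
The filter on the right has $\ell^1$ norm $O(\sqrt q)$, by Lemma 1(iii) and the Cauchy–Schwarz inequality. The operator $\mathcal B$ annihilates $1$ and $z_{t-1}$. Apply Lemma 3 to this filter and to the $pq$ coordinates of $\mathbf v_t$. This gives $\sup_\lambda|\mathcal BR(\lambda)|=O_{\mathbb P}(\sqrt q\log n)$, and so
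$$\sup_\lambda|\mathcal BR(\lambda)\hat\vartheta|=O_{\mathbb P}\Big(\frac{q\log n}{\sqrt n}+\frac{\log n}{\sqrt q}\Big)=o_{\mathbb P}(1).$$

It remains to treat $b_t$. Write
$$b_t=\sum_{j>q}\Pi_jv^+_{t-j}+\sum_{j\ge t}\Pi_j(v_{t-j}-v^+_{t-j}).$$
By Lemma 3, the first part contributes $O_{\mathbb P}(q^{-1}\log n)$ to $\mathcal Bb$. The $L^2$ norms of the second part have a bounded sum over $t$, so it contributes $O_{\mathbb P}(n^{-1/2})$. ∎

#### 5.1.4 Proof of Theorem 1

Fix $j$ and write $X_{t-1}'\{\hat\theta_j-\theta(\tau_j)\}=a_t(\hat b)$, with $\hat b\in\mathbb R^d$. Then $\hat b$ minimizes the convex function $b\mapsto\sum_t\rho_{\tau_j}(u_{tj}-a_t(b-g_j))$. By (3.2), on the sphere $|b|=M$ this function exceeds its value at zero by at least
$$\tfrac12f_j\lambda_{\min}(G_n(1))M^2-M\,O_{\mathbb P}(1)+o_{\mathbb P}(1),$$
where the $O_{\mathbb P}(1)$ term does not depend on $M$. Hence $\hat b=O_{\mathbb P}(1)$.

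Apply (3.1) with $h=\hat b-g_j$. Since $\mathcal B$ annihilates $a_t(\hat b)$, uniformly in $\lambda$,
$$\mathcal B\hat\psi_{\cdot j}=\mathcal B\psi_{\cdot j}+f_j\,\mathcal Ba(g_j)+o_{\mathbb P}(1).\tag{5.4}$$
The density bound gives $n^{-1}\sum_t1\{|u_{tj}|\le Mn^{-1/2}|W_t|\}=o_{\mathbb P}(1)$ for each $M$. Therefore $n^{-1}\sum_t|\hat\psi_t-\psi_t|^2=o_{\mathbb P}(1)$. In particular, the fitted values of $\hat\psi_t$ on $W_t$ have mean square $o_{\mathbb P}(1)$.

The martingale law of large numbers and Assumption 2 give $n^{-1}\sum_tw_tw_t'\to\Sigma_w$ in probability. The residuals $\hat\varepsilon_t$ are orthogonal to $W_t$. So, by Proposition 3, the coefficient $\hat\delta$ of $\hat\varepsilon_t$ in step 3 tends to $\delta$, and $\hat\Omega$ tends to $\Omega$, in probability. Finally,
$$\hat S_n=\big(\mathcal B\hat\psi-(\mathcal B\hat\varepsilon)\hat\delta\big)\hat\Omega^{-1/2},$$
and $\sup_\lambda|\mathcal B\varepsilon|=O_{\mathbb P}(1)$ by Doob's inequality. The result follows from (5.4) and Propositions 1 and 3. ∎

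#### 5.1.5 Proof of Theorem 2

To prove a uniform statement, it suffices to take an arbitrary sequence of models and a subsequence as in Proposition 1.

**Part (i).** Either statistic has the form $T(G_n,\hat S_n)$. The functional $T$ is continuous at nondegenerate $G$, and it is convex and even in its second argument. Let
$$F(x\mid G)=\mathbb P\{T(G,\mathbb M^\circ)\le x\mid G\}.$$
Centred Gaussian measures on a separable Banach space are log-concave (Borell, 1974) and charge every ball about zero. So $F(\cdot\mid G)$ is positive and log-concave, hence continuous, on $(T(G,0),\infty)$. It has no atom at $T(G,0)$, because $\mathbb M^\circ(1/2)\neq0$ almost surely.

Take an almost surely convergent representation in Theorem 1. Since $G_n\to G$ uniformly, the martingale functional central limit theorem shows that the conditional law of $\mathcal Be^*$ tends to that of $\mathbb M^\circ$ given $G$. Hence
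$$\hat p_n\to1-F\big(T(G,S^\circ)\mid G\big).$$
Under $\mathcal H_0$ this limit is uniform on $(0,1)$ given $G$.

**Part (ii).** The drift of $S^\circ$ is linear in $s$ and equals $-sV(\lambda_0)h$ at $\lambda_0$. Given $G$, the acceptance region is symmetric and convex. So the acceptance probability is even and log-concave in $s$. It equals $1-\alpha$ at zero and tends to zero at infinity. By the Cameron–Martin formula it is real analytic, so it is constant on no interval. It therefore decreases strictly on $[0,\infty)$. Now average over $G$.

**Part (iii).** The products $Z_j'Z_k$ and $Z_k'e$ are continuous functions of $(G_n,\hat S_n)$, by integration by parts. Nondegeneracy makes the limiting Gram matrix of $(Z_0,\dots,Z_K)$ positive definite.

In the limit, the rows of the $\zeta_k$ are therefore integrals $\int h'\,dS^\circ$. The functions $h$ depend only on $G$, are orthonormal in $L^2(dG)$, and are orthogonal to constants. The last property gives
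$$\int h'\,dS^\circ=\int h'\,d\mathbb M+\int h'\,dG\,\gamma .$$
Given $G$, the first terms are i.i.d. standard normal. Cosine polynomials are dense in $L^2(dG)$, so Parseval's identity gives $\sum_k|\mu_k|^2=\Delta^2$.

**Part (iv).** Let $\epsilon_n(K)$ be the supremum over $\mathcal P_n$ of the bounded Lipschitz distance between the law of $\mathcal{RW}_{n,K}$ and its limit. By (iii), $\epsilon_n(K)\to0$ for each $K$. Choose $\bar K_n\to\infty$ with $\max_{K\le\bar K_n}\epsilon_n(K)\to0$.

The series $\sum_k\sqrt2\sin(\pi k\lambda)N_k/(\pi k)$ is the Karhunen–Loève expansion of $\mathcal{BB}_{md}$, and it converges uniformly almost surely. So the fixed-$K$ limits tend to $\mathcal A_{md}$. ∎

#### 5.1.6 Proof of Theorem 3

Under (3.3), $\mathbb P(u\le0\mid\varepsilon)=\tau_\varepsilon$. Hence $\mathbb P(u\le0)=\tau$ and $\mathbb E\varepsilon\psi_\tau(u)=\delta$. The density of $u$ is bounded and Lipschitz. Its value at zero is $(f/\sigma^2)\mathbb E\tau_\varepsilon(1-\tau_\varepsilon)=f$. So Assumption 2(a) holds.

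*Likelihood ratios.* Fix any reference null sequence $\theta_n$. Let $\mathcal L_n(\gamma)$ be the likelihood ratio of (2.2), given $(\varepsilon_t)$. Its conditional mean is one. Since $\rho_{\tau_\varepsilon}(u)=\rho_\tau(u)-u\delta'\varepsilon$,
$$\log\mathcal L_n(\gamma)=-\frac f{\sigma^2}\sum_{t=1}^n\big[\rho_\tau(u_t-a_t(g))-\rho_\tau(u_t)+a_t(g)\delta'\varepsilon_t\big],\qquad g=\sigma\gamma/f .$$
The proof of (3.2) applies equally to sums starting at $t=1$. Adding the first $q$ terms changes $G_n$ and $S_n$ by $o_{\mathbb P}(1)$. Thus
$$\log\mathcal L_n(\gamma)=\int\gamma'\,dS_n-\frac12\int\gamma'\,dG_n\,\gamma+o_{\mathbb P}(1).\tag{5.5}$$
The limit $\mathcal L(\gamma)$ has mean one, so $\mathcal L_n(\gamma)$ is uniformly integrable.

Pass to a subsequence along which $(\chi_n,G_n,S_n)$ converges under the reference null. Let $\chi(G,\mathbb M)$ be the conditional expectation of the limit of $\chi_n$, given $(G,\mathbb M)$. By (5.5) and the Cameron–Martin formula,
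$$\mathbb E_{\theta_n,\gamma}\chi_n\to\mathbb E\beta(\gamma\mid G),\qquad\beta(\gamma\mid G):=\mathbb E_\gamma[\chi(G,S)\mid G].$$
Adding a constant $b\in\mathbb R^d$ to $\gamma$ only changes the value of $\theta$.

*Averaging over the null coefficient.* This step is the Hunt–Stein argument. Let $\chi^s(G,S)$ be the average of $\chi(G,S+G(\cdot)b)$ over $b\sim N(0,s^2I_d)$. Since $S=S^\circ+G(\cdot)G(1)^{-1}S(1)$, the total variation bound for a Gaussian shift gives
$$|\chi^s(G,S)-\chi^s(G,S^\circ)|\le\min\{1,|G(1)^{-1}S(1)|/s\}\to0\quad\text{as }s\to\infty.\tag{5.6}$$

**Part (i).** The expectation $\mathbb E_\gamma\chi^s(G,S)$ is an average of $\mathbb E\beta(\gamma+b\mid G)$ over $b$. It therefore satisfies the stated inequalities. Let $\bar\chi$ be a weak-star limit of $\chi^s(G,S^\circ)$, along some sequence $s\to\infty$, in $L^\infty$ of the null law of $(G,S^\circ)$. Under $\gamma$, the law of $(G,S^\circ)$ has density
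$$\exp\Big(\int\gamma'\,dS^\circ-\Delta^2/2\Big)\tag{5.7}$$
with respect to that null law. So the inequalities pass to $\bar\chi$, by (5.6).

**Part (ii).** Conditional validity of $\chi_n^{\mathcal{EW}}$ follows from Theorem 2(i). For a competitor $\chi_n$, choose the subsequence above so that it also realizes the upper limit in the statement. Let $\nu$ be defined like $\nu_n$, with $V$ in place of $V_n$.

By (3.2), the expansion (5.5) for $b+h1\{\cdot>\lambda\}$ is uniform in $\lambda$ and bounded $h$. The part of $\int\mathcal L_n(b+\gamma)\,\nu_n(d\gamma)$ with $|h|>M$ has expectation $\mathbb E\nu_n(|h|>M)$. This tends to zero as $n\to\infty$ and then $M\to\infty$. Hence the integral converges, jointly with $\chi_n$, to $\int\mathcal L(b+\gamma)\,\nu(d\gamma)$, which has mean one. The weighted average power at the null value indexed by $b$ therefore tends to
$$\mathbb E\int\beta(b+\gamma\mid G)\,\nu(d\gamma).\tag{5.8}$$

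For $\gamma=h1\{\cdot>\lambda\}$, the density (5.7) equals $\exp\{-h'S^\circ(\lambda)-h'V(\lambda)h/2\}$. Its $\nu$-average is
$$\mathcal R=\frac{(1+\kappa)^{-d/2}}{1-2\iota}\int_\Lambda\exp\Big\{\frac{\kappa\,S^\circ(\lambda)'V(\lambda)^{-1}S^\circ(\lambda)}{2(1+\kappa)}\Big\}d\lambda,$$
a constant multiple of the limit of $\mathcal{EW}_n$. By (5.6), the average of (5.8) over $b\sim N(0,s^2I_d)$ equals $\mathbb E_0[\chi^s(G,S^\circ)\mathcal R]+o(1)$ as $s\to\infty$.

Conditional validity gives $\beta(b\mid G)\le\alpha$ almost surely, for each $b$. By (5.6) again, $\mathbb E_0[\chi^s(G,S^\circ)\mid G]\le\alpha+o(1)$ almost surely. Let $k(G)$ be the conditional null $(1-\alpha)$-quantile of $\mathcal R$. The Neyman–Pearson lemma given $G$, followed by the reverse Fatou lemma, yields
$$\limsup_{s\to\infty}\mathbb E_0[\chi^s(G,S^\circ)\mathcal R]\le\mathbb E_0[1\{\mathcal R>k(G)\}\mathcal R].$$
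This bounds the left side of the inequality in (ii). For $\chi_n^{\mathcal{EW}}$ the limit test is $1\{\mathcal R>k(G)\}$, so (5.8) equals this bound for every reference sequence $\theta_n$. ∎

### 5.2 Asymptotic results on linear filters

The first lemma uses the triangular input-balanced form of systems theory (see Mullhaupt and Riedel, 1997) and an argument of Pták (1962).

**Lemma 1.**

(i) $A$ is regular, and $|A_i|\le C(i+1)^{-1/2}$ for $i\le n$.

(ii) There are a unitary matrix $U$ and numbers $d_l\in(0,1]$ such that the rows $a_l(i)$ of $UA_i$ satisfy $\max_{i\le n}|a_l(i)|\le Cd_l$ and $|a_l|_1\le C/d_l$.

(iii) $\sum_{i\le n}|(I-L'^{\,q}L^q)A_i|\le C\sqrt q$.

(iv) If all eigenvalues of $\Phi_n$ tend to one, then $\sum_{i=0}^n|A_i-A_{i-1}|^2\to0$, where $A_{-1}=0$.

*Proof.* Note that $1\le r^i\le C$ for $i\le n$. The matrix $L$ is a contraction, with spectral radius at most $1-1/(n+\bar c+1)$.

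(i) We have $\sum_{i<k}L^iB^2L'^{\,i}=I-L^kL'^{\,k}$. So the numbers $|L^iB|^2$ sum to $p$. They are nonincreasing, which gives the upper bounds.

For the lower bound, let $T=L^{\lfloor an/p\rfloor}$. For large $n$, it is a contraction with spectral radius at most $\exp\{-a/(2p)\}$. The subspaces $E_j=\{x:|T^jx|=|x|\}$ decrease in $j$. If $E_j=E_{j+1}$, then $T$ maps $E_j$ isometrically into itself, which forces $E_j=\{0\}$. Hence $E_p=\{0\}$, and $T^p$ has operator norm below one. The set of such contractions is compact, so this norm is bounded away from one.

(ii) Choose $U$ so that $N=ULU^*$ is lower triangular. Let $\ell_l$ be its diagonal entries, and put $d_l^2=1-|\ell_l|^2$. Since $NN^*+(UB)(UB)^*=I$, row $l$ of $UB$ has norm at most $d_l$.

For $k<l$, the principal submatrix $N_2$ on $\{k,l\}$ is a contraction. Therefore
$$0\le\det(I-N_2N_2^*)=d_k^2d_l^2-|N_{lk}|^2 .$$
The rows $b_l(i)$ of $N^iUB$ satisfy $b_l(i+1)=\ell_lb_l(i)+\sum_{k<l}N_{lk}b_k(i)$. So $b_l$ is the convolution of $(\ell_l^i)_{i\ge0}$ with a sequence of $\ell^1$ norm at most $d_l(1+\sum_{k<l}d_k|b_k|_1)$. Since $\sum_i|\ell_l|^i\le2/d_l^2$, induction on $l$ gives both bounds.

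(iii) The matrix $J=I-N^{*q}N^q$ satisfies $0\preceq J\preceq I$ and $J_{ll}\le1-|\ell_l|^{2q}\le qd_l^2$. So its $l$th column has norm at most $\sqrt q\,d_l$. Now apply (ii) to $U(I-L'^{\,q}L^q)A_i=JUA_i$.

(iv) Here $\ell_l\to1$ and $d_l\to0$. The bounds in (ii) give $L\to I$ and $B\to0$. Also $A_i-A_{i-1}=(rL-I)A_{i-1}$ for $i\ge1$, and the claim follows from (i). ∎

**Lemma 2.** Let $a$ and $c$ be row filters and let $J\subset\{1,\dots,n\}$. If $\xi_0=0$, then
$$\operatorname{Var}\sum_{t\in J}c(v)_t\le C\,\#J\,|c|_1^2,\qquad\operatorname{Var}\sum_{t\in J}a(v)_tc(v)_t\le C\,\#J\,|a|_2^2|c|_1^2 .$$
A nonzero $\xi_0$ changes these sums, uniformly in $J$, by variables of $L^2$ norm at most $C|c|_1$ and $C\sqrt n|a|_2|c|_1$ respectively.

*Proof.* The matrix mapping $(\varepsilon_s)$ to $(c(v)_t)_{t\in J}$ has operator norm at most $C|c|_1$. This gives the first bound. The corresponding matrix for $a$ has squared Frobenius norm at most $C\,\#J\,|a|_2^2$. So the second sum is a quadratic form $\varepsilon'Q\varepsilon$, with $|Q|^2\le C\,\#J\,|a|_2^2|c|_1^2$.

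By Assumption 1(iii), the products $\varepsilon_{s,i}\varepsilon_{t,j}$ with $s<t$ are orthonormal. The centred diagonal terms are martingale differences with variance at most $C|Q_{tt}|^2$. Thus $\operatorname{Var}(\varepsilon'Q\varepsilon)\le C|Q|^2$.

Finally, $\xi_0$ adds $a_{t-1}\xi_0$ to $a(v)_t$ and $c_{t-1}\xi_0$ to $c(v)_t$. Hölder's inequality and $|a|_1\le C\sqrt n|a|_2$ give the last claim. ∎

**Lemma 3.** For every row filter $c$ there is a variable $Y_c$ with $\|Y_c\|_2\le C|c|_1\log n$ such that
$$\sup_\lambda|\mathcal Bc(v)(\lambda)|\le\big(1+|G_n(1)|\,|G_n(1)^{-1}|\big)Y_c .$$

*Proof.* The difficulty is that $\sum_tz_{t-1}c(v)_t$ may have a mean much larger than $\sqrt n$. We remove it by a projection that keeps the $\ell^1$ norm under control.

Let $\Gamma(k)=\mathbb Ev_{s+k}v_s'$, so that $\sum_k|k||\Gamma(k)|<\infty$. For filters $a$ and $b$, put $\langle a,b\rangle=\sum_{i,j=0}^na_i\Gamma(j-i)b_j^*$. Then
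$$|\langle a,b\rangle|\le C|a|_1\max_j|b_j| .$$
The spectral density of $v_t$ is bounded below. So, by Lemma 1(i), $\mathcal G=\langle UA,UA\rangle\succeq c_0I$ for large $n$.

Let $D=\operatorname{diag}(d_l)$. By Lemma 1(ii), $D\mathcal GD^{-1}$ has bounded entries. Its determinant equals $\det\mathcal G$, so its inverse is bounded by Cramer's rule. Lemma 1(ii) also gives $|\langle c,UA\rangle D^{-1}|\le C|c|_1$. Hence $\beta=\langle c,UA\rangle\mathcal G^{-1}$ satisfies
$$|\beta D^{-1}|=\big|\langle c,UA\rangle D^{-1}(D\mathcal GD^{-1})^{-1}\big|\le C|c|_1 .$$
Define the real filter $\tilde c=c-\beta UA=c-\langle c,A\rangle\langle A,A\rangle^{-1}A$. Then
$$|\tilde c|_1\le C|c|_1,\qquad\langle\tilde c,A\rangle=0,\qquad\mathcal B\tilde c(v)=\mathcal Bc(v).$$
The stated inequality therefore holds with $Y_c=n^{-1/2}\max_k|\sum_{t\le k}W_t\tilde c(v)_t|$.

To bound $Y_c$, we may take $\xi_0=0$ by Lemma 2. Since $\langle\tilde c,A\rangle=0$,
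$$\mathbb E\,\tilde c(v)_tz_{t-1}'=-\sum_{\max(i,j)\ge t-1}\tilde c_i\Gamma(j-i)A_j' .$$
The terms with $j\ge(t-1)/2$ contribute at most $C|c|_1t^{-1/2}$, by Lemma 1(i). The others have $i-j\ge(t-1)/2$ and contribute at most $C|c|_1/t$. So the absolute means sum to at most $C\sqrt n|c|_1$.

By Lemma 2, the centred sum over any interval $J$ has second moment at most $C\,\#J\,|c|_1^2$. Each partial sum is a sum of at most one dyadic block of each length. At each of the $O(\log n)$ lengths, the largest block sum has $L^2$ norm at most $C\sqrt n|c|_1$. This proves the bound on $Y_c$. ∎

**Lemma 4.** Let $a_t$ be uniformly bounded and satisfy (2.1). Suppose that $\|H_t\|_2\le C$ and $n^{-1}\sum_t\mathbb E|H_{t+1}-H_t|\to0$. Then $\mathbb E\max_k|n^{-1}\sum_{t\le k}a_tH_t|\to0$.

*Proof.* Split time into blocks of length $l$, and replace $H_t$ by its first value in each block. The expected error is at most $Cl\,n^{-1}\sum_t\mathbb E|H_{t+1}-H_t|$, which tends to zero. An incomplete block contributes at most $Cl\,n^{-1}\mathbb E\max_t|H_t|=O(l\,n^{-1/2})$. The complete blocks contribute at most $C\sup_s\|l^{-1}\sum_{t=s+1}^{s+l}a_t\|_2$. By (2.1) and boundedness, this tends to zero as $l\to\infty$. ∎
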